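# Global Minimization of Cross-Validation Estimators for High-Dimensional Ridge Regression: Leave-One-Out Is the Critical Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridge regression and its cross-validation estimators are defined for negative as well as positive penalties. We ask what happens when the penalty is tuned over the whole real line. We work in an overparametrized Gaussian linear model under proportional asymptotics, with a regular covariance spectrum and an arbitrary bounded signal. Generalized, leave-one-out and leave-two-out cross-validation agree on the usual range of penalties, but their global minimizers behave in three different ways. With probability tending to one, generalized cross-validation selects a model with prediction error at least $n^{3-o(1)}$, while leave-two-out selects an asymptotically optimal model. Leave-one-out is critical: it produces one of these two outcomes, and each has probability bounded away from zero. With no signal, its failure probability is asymptotically at least $1-e^{-2/\pi}\approx0.47$. We also show that stopping the search at the first pole of the ridge path, with no margin, attains the optimal error over all real penalties.

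## 1 INTRODUCTION

When there are more features than observations, the best ridge penalty for prediction can be negative. A tuning method should therefore be allowed to search below zero, and one has to decide how far.

Patil et al. (2021) define ridge regression for every $\lambda\in\mathbb R$. They prove that generalized cross-validation (GCV) and leave-one-out cross-validation (LOOCV) are asymptotically equal, and tune optimally, on compact subsets of $(\lambda_{\min},\infty)$. Here $\lambda_{\min}=-(\sqrt\gamma-1)^2r_{\min}$, where $\gamma$ is the limit of $p/n$ and $r_{\min}$ is a lower bound on the eigenvalues of the feature covariance. This endpoint is unknown in practice, and the optimal penalty can lie below it (Patil et al., 2024).

*What happens if the restriction is dropped? Do GCV and LOOCV still tune well, and are they still interchangeable?*

The ridge path has a pole at $-s_j$ for each eigenvalue $s_j$ of $XX^T/n$. The prediction error is large among the poles, so one might expect cross-validation to avoid them. Whether it does depends on the projections $a_j$ of the response on the corresponding eigenvectors. The smallest of these is of order $1/n$, with the consequences shown in Table 1.

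| Criterion | Value at the pole $-s_j$ | Minimum over the poles | Probability that tuning over $\mathbb R$ fails |
|---|---|---|---|
| GCV | $na_j^2$ | order $1/n$ | tends to 1 |
| LOOCV | order $n^2a_j^2$ | order $1$ | bounded away from 0 and 1 |
| Leave-two-out | large even if $a_j=0$ | diverges | tends to 0 |

*Table 1: The three criteria at the poles. At the best penalty, each is of order 1.*

Our contributions are as follows.

**1. Limit laws at the poles.** We find the asymptotic distributions of the smallest GCV and LOOCV values over the poles. They differ in scale by a factor of $n$.

**2. LOOCV is critical.** The global minimizer of LOOCV is either asymptotically optimal or has error at least $n^{3-o(1)}$. Neither probability vanishes.

**3. GCV and leave-two-out lie on opposite sides.** GCV fails with probability tending to one. Leaving out any fixed number $d\ge2$ of observations is asymptotically optimal.

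**4. Safe search ranges.** GCV can cross $n^{1/2-\epsilon}$ poles, and LOOCV can cross $n^{1-\epsilon}$, while still matching the oracle over all real penalties. Neither exponent can be increased.

## 2 RELATED WORK

**Negative Regularization.** Kobak et al. (2020) and Wu and Xu (2020) showed that the optimal penalty can be negative. Patil et al. (2024) characterize the risk down to the exact spectral edge. They also show that in-distribution optima are nonnegative when $\gamma<1$, which is why we take $\gamma>1$. Zhao (2026) goes beyond the first pole by replacing ridge with a shifted gradient method.

**Ridge Cross-Validation.** GCV for ridge regression is due to Golub et al. (1979). High-dimensional consistency was proved by Hastie et al. (2022) and Patil et al. (2021). Later work treats other error functionals (Patil et al., 2022), quantitative bounds (Wei et al., 2022; Han and Xu, 2023; Misiakiewicz and Saeed, 2024; Stark and Dörnemann, 2026) and misspecification (Shinkyu, 2026). To our knowledge, all of these guarantees concern penalties to the right of the poles.

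Two known pathologies for nonnegative penalties are related to ours. GCV can choose a nearly zero smoothing parameter with positive probability in finite samples (Wahba and Wang, 1995). The LOOCV curve can have several local minima (Stephenson et al., 2021).

**Our Work.** Away from the poles, we extend the theorem of Patil et al. (2021) by analytic continuation. The main work is near the poles. Since LOOCV is exactly critical, a bound that loses even a logarithm cannot show that it succeeds with positive probability. We therefore prove a level repulsion inequality and a uniform lower bound for LOOCV that lose only constants.

## 3 PROBLEM SETUP

We observe a feature matrix $X\in\mathbb R^{n\times p}$, with $p>n$, and a response $y=X\beta_0+\varepsilon$. The rows of $X$ have covariance $\Sigma$, and the noise has variance $\sigma^2$.

**The Ridge Path.** Put $K=XX^T/n$ and $G_\lambda=(K+\lambda I_n)^{-1}$. The ridge estimate is $\widehat\beta_\lambda=X^TG_\lambda y/n$. Write the singular value decomposition as
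$$X=\sqrt n\,U\operatorname{diag}(\sqrt{s_1},\dots,\sqrt{s_n})V^T,\qquad s_1<\dots<s_n,$$
giving each pair of singular vectors $(u_j,v_j)$ an independent random sign. The *poles* are the points $-s_j$. We set $a=U^Ty$ and $\mu=U^TX\beta_0$.

**Prediction Error.** Conditionally on the data, the prediction error is
$$\mathrm{err}(\lambda)=\sigma^2+(\widehat\beta_\lambda-\beta_0)^T\Sigma(\widehat\beta_\lambda-\beta_0).$$

**Cross-Validation.** Refit without the observations in a set $S$, keeping the normalization $1/n$. By block inversion, the held-out residuals are $e_S=[(G_\lambda)_{SS}]^{-1}(G_\lambda y)_S$. Define
$$\mathrm{cv}_d(\lambda)=\binom nd^{-1}\sum_{|S|=d}\frac{\|e_S\|^2}{d},\qquad \mathrm{loo}=\mathrm{cv}_1,\qquad \mathrm{gcv}(\lambda)=\frac{n\|G_\lambda y\|^2}{(\operatorname{tr}G_\lambda)^2}\in(0,\infty].$$
These are the usual criteria, extended by continuity to $\lambda=0$. Throughout, $d$ is fixed. Let $\Lambda$ be $\mathbb R$ with the finitely many poles of the full and refitted paths removed.

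**Goal of This Paper.** For a criterion $\mathrm{cv}$ and a range $I\subseteq\Lambda$, let $\widehat\lambda^{\mathrm{cv}}_I\in I$ be any measurable choice with
$$\mathrm{cv}(\widehat\lambda_I^{\mathrm{cv}})\le(1+n^{-3})\inf_I\mathrm{cv}.$$
The tolerance ensures existence. We omit the subscript when $I=\Lambda$. The goal is to compare $\mathrm{err}(\widehat\lambda_I^{\mathrm{cv}})$ with the oracle error $\mathrm{err}^\star=\inf_\Lambda\mathrm{err}$.

## 4 MAIN RESULTS

All limits are taken as $n,p\to\infty$ with $p/n\to\gamma\in(1,\infty)$. "With high probability" means with probability tending to one.

### 4.1 Assumptions

**Assumption 1** (Gaussian model). The rows of $X$ are i.i.d. $N(0,\Sigma)$. The noise $\varepsilon\sim N(0,\sigma^2I_n)$ is independent of $X$, and $\sigma>0$ is fixed.

**Assumption 2** (Covariance). The eigenvalues of $\Sigma$ lie in a fixed interval $[r_{\min},r_{\max}]\subset(0,\infty)$.

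**Assumption 3** (Signal). The signal is deterministic, with $\|\beta_0\|^2\le\tau$ for a fixed $\tau$. We write $\mathrm{snr}=\limsup\beta_0^T\Sigma\beta_0/\sigma^2$.

**Assumption 4** (Regular spectrum).

(a) $\frac1n\sum_{j<n}\mathbb E\min\{n(s_{j+1}-s_j),\sqrt n\}^{3/2}\le n^{o(1)}$.

(b) There are $c,C>0$ such that, for each fixed $\eta\in(0,1)$, with high probability every interval $[s_j-\eta,s_j+\eta]$ contains between $cn\eta^{3/2}$ and $Cn\eta$ eigenvalues.

Assumption 4 holds for $\Sigma=I$. More generally, it holds when all edges and bulk components are regular in the sense of Knowles and Yin (2017, Definition 2.7). The limiting density is then bounded, positive inside boundedly many intervals, and has square-root edges.

Indeed, let $\hat\jmath$ be the rank of $s_j$ counted from the nearer end of its interval. Their rigidity theorem states that, for any $\epsilon,A>0$, with probability $1-O(n^{-A})$ every $s_j$ is within $n^{\epsilon-2/3}\hat\jmath^{-1/3}$ of its classical location. This gives (b). It also bounds $n(s_{j+1}-s_j)$ by $Cn^\epsilon(n/\hat\jmath)^{1/3}$ within each interval, which gives (a).

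### 4.2 GCV Versus LOOCV at the Poles

As $\lambda\to-s_j$, we have $(\lambda+s_j)G_\lambda\to u_ju_j^T$. So although the prediction error diverges, GCV and LOOCV have the finite limits
$$\mathrm{gcv}_j=na_j^2,\qquad \mathrm{loo}_j=\frac{a_j^2}{n}\sum_{i=1}^nU_{ij}^{-2}.$$
Put $\vartheta_n=\frac1n\sum_je^{-\mu_j^2/(2\sigma^2)}$. By Jensen's inequality, $e^{-\mathrm{snr}/2}-o_P(1)\le\vartheta_n\le1$.

**Theorem 4.1** (Smallest values at the poles). *Under Assumptions 1 to 3, for each $t>0$,*
$$\mathbb P\Big(n\min_j\mathrm{gcv}_j>t\Big)=\mathbb E\exp\Big(-\sqrt{\tfrac2\pi}\,\frac{\vartheta_n\sqrt t}{\sigma}\Big)+o(1),$$
$$\mathbb P\Big(\min_j\mathrm{loo}_j>t\Big)=\mathbb E\exp\Big(-\frac2\pi\,\frac{\vartheta_n\sqrt t}{\sigma}\Big)+o(1).$$

At a pole, the $i$th leave-one-out residual is $a_j/U_{ij}$. One small projection therefore shrinks all $n$ residuals at once.

### 4.3 Tuning over the Real Line

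**Theorem 4.2** (LOOCV is critical). *Under Assumptions 1 to 4, the following hold for each $\epsilon\in(0,1)$.*

*(a) With high probability, $\mathrm{err}(\widehat\lambda^{\mathrm{gcv}})\ge n^{3-\epsilon}$.*

*(b) Let $\pi_n=\mathbb P\big(\mathrm{err}(\widehat\lambda^{\mathrm{loo}})\ge n^{3-\epsilon}\big)$. Then*
$$\mathbb P\big(\mathrm{err}(\widehat\lambda^{\mathrm{loo}})\le\mathrm{err}^\star+\epsilon\big)=1-\pi_n-o(1).$$
*Moreover, for some $c>0$ that does not depend on $\epsilon$,*
$$1-\exp\Big(-\frac2\pi e^{-\mathrm{snr}/2}\Big)\le\liminf\pi_n\le\limsup\pi_n\le1-c.$$
*If $\Sigma=I$, then also $\liminf\pi_n\ge1-\exp\big(-\frac2\pi\sqrt{1-1/\gamma}\big)$.*

*(c) For $d\ge2$, $\mathrm{err}(\widehat\lambda^{\mathrm{cv}_d})-\mathrm{err}^\star\to0$ in probability.*

For example, with isotropic features and $p=2n$, LOOCV fails with asymptotic probability at least $0.36$, whatever the signal.

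### 4.4 Tuning over a Half-Line

For a deterministic sequence $1\le N\le n$, let $I_N=\Lambda\cap(-s_N,\infty)$.

**Theorem 4.3** (Number of poles that can be crossed). *Under Assumptions 1 to 4, $\mathrm{err}(\widehat\lambda^{\mathrm{cv}}_{I_N})-\mathrm{err}^\star\to0$ in probability in each of these cases:*

*(a) $\mathrm{cv}=\mathrm{gcv}$ and $N=o(\sqrt n/\log^2n)$;*

*(b) $\mathrm{cv}=\mathrm{loo}$ and $N\le n^{1-\epsilon}$ for some $\epsilon>0$.*

*The conclusion is false for GCV when $\beta_0=0$ and $N/\sqrt n\to\infty$. It is false for LOOCV when $N=n$.*

The choice $N=1$ gives a search range that is computed from the data and needs neither $r_{\min}$ nor a margin. The benchmark is still the oracle over the whole line.

## 5 PROOF OUTLINES

This section states the intermediate results. Complete proofs follow in the supplement. Products and powers of vectors are taken entrywise. The constants $c,C$ may depend on $d$, $\gamma$ and the constants in Assumptions 1 to 4, which are in force throughout.

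### 5.1 Regular Penalties

Let $\alpha_n=n^{-1/2}\log^2n$. Call $\lambda$ *regular* if it belongs to
$$\mathcal R=\{\lambda\in\Lambda:\|G_\lambda y\|\ge\alpha_n\|G_\lambda\|_{\mathrm{op}}\}.$$

**Lemma 5.1** (Agreement at regular penalties). *Let $\mathrm{cv}$ be $\mathrm{gcv}$ or $\mathrm{cv}_d$ with $d\ge1$. In probability,*
$$\sup_{\mathcal R}|\mathrm{cv}^{-1/2}-\mathrm{err}^{-1/2}|\to0\qquad\text{and}\qquad\inf_{\Lambda\setminus\mathcal R}\mathrm{err}\to\infty.$$

Tuning thus succeeds exactly when the selected penalty is regular.

### 5.2 Irregular Penalties

Define $w^j\in\mathbb R^n$ by $w^j_k=1/(s_k-s_j)$ for $k\ne j$ and $w_j^j=0$. Let $1/D_j$ be the norm of $w^j$ after its entry of largest modulus is deleted. Put
$$H_j=\Big|\sum_kw_k^j\Big|+\|w^j\|+n,\qquad B_j=\|w^ja\|,\qquad \Gamma_j=H_j/B_j,\qquad T_j=D_jH_j\ge1.$$
The size of $\Gamma_j$ is controlled by $T_j$, which depends only on the spectrum and is of order one on average.

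**Lemma 5.2** (Level repulsion). *We have $\sum_jT_j=O_P(n)$. For each $\xi>0$, $\sum_jT_j^{3/2}\le n^{1+\xi}$ with high probability.*

Define the *window* $W_j=\{-s_j+\delta\in\Lambda:|\delta|H_j\le n^{-1/11}\}$.

**Lemma 5.3** (Location of irregular penalties). *With high probability, for every $\lambda\in\Lambda\setminus\mathcal R$ with nearest pole $-s_j$, we have $|a_j|\le\alpha_n$, $\Gamma_j\le n^{2/5}$ and $\lambda\in W_j$.*

With two held-out observations, a linear combination of their equations eliminates the pole. This gives a bound that does not involve $a_j$.

**Lemma 5.4** (Leave-$d$-out in a window). *For $d\ge2$, with high probability, $\inf_{W_j}\mathrm{cv}_d\ge cn/(\Gamma_j^2\log^3n)$ for all $j$.*

For LOOCV we use the rows on which $u_j$ is smallest. Fix a large absolute constant $k_0$ that is a power of two. For $-s_j+\delta\in W_j$, let $k(\delta)$ be the least power of two $k\ge k_0$ with $(k/n)^2\ge|\delta|H_j$. For large $n$, $k(\delta)\le n/2$.

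**Lemma 5.5** (LOOCV in a window). *Fix $j$ and condition on $(s,V,a)$. There are positive random variables $Y_{j,k}$ with $\mathbb EY_{j,k}^2\le C$ such that, with probability at least $1-Cn^{-2}$,*
$$\mathrm{loo}(-s_j+\delta)\ge\frac1{Y_{j,k}}\Big(\frac{n^2a_j^2}{k}+\frac{n^4\delta^2B_j^2}{k^3}\Big),\qquad k=k(\delta),\tag{1}$$
*throughout $W_j$. If $k>k_0$, the second term in parentheses is at least $k/(16\Gamma_j^2)$.*

So a pole is unlikely to mislead LOOCV unless $|a_j|\lesssim T_j/n$. By Lemma 5.2, the probabilities of these events have a bounded sum. Conditional independence of the $a_j$ then leaves a positive chance that none occurs.

### 5.3 The Oracle

**Lemma 5.6** (The oracle need not cross a pole). *In probability, $\inf_{I_1}\mathrm{err}-\mathrm{err}^\star\to0$.*

The proof assigns a complex effective penalty to points near the real line. Replacing that penalty by its modulus cannot increase the limiting risk.

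## 6 DISCUSSION

Criteria that agree uniformly on the usual range of penalties can have very different global minimizers. The exact leverages in LOOCV supply a factor of $n$ at the poles, which is just enough to bring the failure probability below one. A second held-out observation brings it to zero.

These results concern global minimization. The proof shows that the misleading LOOCV minima lie within $n^{-3+o(1)}$ of a pole, so a coarse grid should usually miss them.

Several questions remain open. We do not prove that $\pi_n$ converges, and we expect its limit to involve local eigenvalue statistics. We prove only a lower bound on the error after a failure. Gaussianity gives us Haar eigenvectors and an explicit eigenvalue density, and we do not know how to remove it. Finally, Assumption 4 excludes outlying eigenvalues.

## References

Z. D. Bai and J. W. Silverstein. Exact separation of eigenvalues of large dimensional sample covariance matrices. *Annals of Probability*, 27, 1999.

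M. L. Eaton. *Group Invariance Applications in Statistics*. IMS, 1989.

G. H. Golub, M. Heath, and G. Wahba. Generalized cross-validation as a method for choosing a good ridge parameter. *Technometrics*, 21, 1979.

Q. Han and X. Xu. The distribution of ridgeless least squares interpolators. arXiv:2307.02044, 2023.

T. Hastie, A. Montanari, S. Rosset, and R. J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Annals of Statistics*, 50, 2022.

A. Knowles and J. Yin. Anisotropic local laws for random matrices. *Probability Theory and Related Fields*, 169, 2017.

D. Kobak, J. Lomond, and B. Sanchez. The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. *JMLR*, 21, 2020.

T. Misiakiewicz and B. Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938, 2024.

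P. Patil, Y. Wei, A. Rinaldo, and R. J. Tibshirani. Uniform consistency of cross-validation estimators for high-dimensional ridge regression. *AISTATS*, 2021.

P. Patil, A. Rinaldo, and R. J. Tibshirani. Estimating functionals of the out-of-sample error distribution in high-dimensional ridge regression. *AISTATS*, 2022.

P. Patil, J.-H. Du, and R. J. Tibshirani. Optimal ridge regularization for out-of-distribution prediction. arXiv:2404.01233, 2024.

F. Rubio and X. Mestre. Spectral convergence for a general class of random matrices. *Statistics & Probability Letters*, 81, 2011.

A. Shinkyu. Uniform consistency of generalized cross-validation for ridge regression in high-dimensional misspecified linear models. arXiv:2601.13955, 2026.

J. W. Silverstein and S.-I. Choi. Analysis of the limiting spectral distribution of large dimensional random matrices. *Journal of Multivariate Analysis*, 54, 1995.

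T. Stark and N. Dörnemann. Quantitative resolvent calculus for sample covariance matrices. arXiv:2610.33087, 2026.

W. Stephenson, Z. Frangella, M. Udell, and T. Broderick. Can we globally optimize cross-validation loss? Quasiconvexity in ridge regression. *NeurIPS*, 2021.

G. Wahba and Y. Wang. Behavior near zero of the distribution of GCV smoothing parameter estimates. *Statistics & Probability Letters*, 25, 1995.

A. Wei, W. Hu, and J. Steinhardt. More than a toy: random matrix models predict how real-world neural representations generalize. *ICML*, 2022.

D. Wu and J. Xu. On the optimal weighted $\ell_2$ regularization in overparameterized linear regression. *NeurIPS*, 2020.

P. Zhao. Beyond negative-ridge endpoints: mixed-sign spectral regularization via negative-shifted gradient descent. arXiv:2607.22474, 2026.

## SUPPLEMENT: COMPLETE PROOFS

### S.1 Preliminaries

Throughout, $n$ is large. Write
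$$w_k=\frac1{s_k+\lambda},\qquad m=\frac1n\sum_kw_k,\qquad Q=\frac{\|wa\|}{\sqrt n}.$$
Then $\mathrm{gcv}=Q^2/m^2$, and $\lambda$ is regular if and only if $\|wa\|\ge\alpha_n\|w\|_\infty$.

**Independence.** The law of $X$ is invariant under left multiplication by orthogonal matrices. Hence $U$ is Haar distributed and independent of $(s,V)$. The vector $\mu$ is a function of $(s,V)$, and $U^T\varepsilon\sim N(0,\sigma^2I)$ is independent of $(U,s,V)$. It follows that $U$ is independent of $(s,V,a)$, and that given $(s,V)$ the $a_j$ are independent $N(\mu_j,\sigma^2)$. In particular, their densities are bounded.

**A lower bound on the error.** Since $\gamma>1$, standard Gaussian bounds give constants $0<c_0<C_0$ such that the event $\mathcal S=\{c_0\le s_1,\ s_n\le C_0\}$ has probability at least $1-e^{-cn}$. The same is true of $\{c\le\|y\|^2/n\le C\}$.

On $\mathcal S$ we have $\|\widehat\beta_\lambda\|^2\ge c_0Q^2$. Also $\|\widehat\beta_\lambda\|^2\le2\tau+2\,\mathrm{err}(\lambda)/r_{\min}$ and $\mathrm{err}\ge\sigma^2$. Thus, for every $j$,
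$$\mathrm{err}(\lambda)\ge cQ^2\ge\frac{c\,a_j^2}{n(\lambda+s_j)^2}.\tag{2}$$

**Sums of squared projections.** For $u>0$,
$$\mathbb E[e^{-ua_k^2}\mid s,V]\le(1+2\sigma^2u)^{-1/2}.\tag{3}$$
Take $u=1/c$ with $c$ small. Then $k$ given values $a_l^2$ sum to less than $ck$ with probability at most $e^{-3k}$. So with high probability every block of $k>\log n$ consecutive indices has sum at least $ck$.

Order the weights as $|w_{(1)}|\ge|w_{(2)}|\ge\cdots$. The first $k$ of them occupy consecutive indices. Summation by parts gives, for all $\lambda$ simultaneously,
$$\sum_{k>\log n}w_{(k)}^2\le C\|wa\|^2.\tag{4}$$

**Entries of the resolvent.** Let $f$ be any of the following: a coordinate vector, a vector $w(\lambda)$, or $w(\lambda)$ with one entry set to zero. With high probability, simultaneously for all such $f$ and all $i,i'$,
$$\Big|n\,(U\operatorname{diag}(f)U^T)_{ii'}-\mathbf 1_{i=i'}\sum_kf_k\Big|\le C\log n\,\|f\|.\tag{5}$$

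To prove this, condition on $s$ and fix unit vectors $f,v$. Write $U^Tv=g/\|g\|$ with $g$ standard Gaussian, and let $\bar f$ be the mean of the entries of $f$. Then
$$n\,v^TU\operatorname{diag}(f)U^Tv-\sum_kf_k=\frac n{\|g\|^2}\sum_k(f_k-\bar f)g_k^2.$$
By Bernstein's inequality, this is at most $C\log n$ in modulus with probability $1-O(n^{-10})$. Polarization handles $i\ne i'$.

Each nonzero coordinate of $f(\lambda)/\|f(\lambda)\|$ takes any given value at most $2n$ times. Each of the $n+1$ normalized curves therefore consists of $O(n)$ arcs of total length $O(n^2)$. Together they have a $1/n$-net of size $O(n^4)$. The left side of (5) is $2n$-Lipschitz in $f$, so a union bound finishes the proof.

**Inside a window.** For $\lambda=-s_j+\delta\in W_j$, let $w^{j,\delta}$ be $w(\lambda)$ with its $j$th entry set to zero. Then $w_k^{j,\delta}=w_k^j/(1+\delta w_k^j)$, so $|w_k^{j,\delta}-w_k^j|\le2|\delta|(w_k^j)^2$. Consequently,
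$$\|w^{j,\delta}a\|\ge B_j/2,\qquad\Big|\sum_kw_k^{j,\delta}\Big|+\|w^{j,\delta}\|\le2H_j.\tag{6}$$

### S.2 Proof of Theorem 4.1

Put $c_j=e^{-\mu_j^2/(2\sigma^2)}$. Uniformly in $j$ and $x\ge0$,
$$\mathbb P(|a_j|\le x\mid U,s,V)=\sqrt{2/\pi}\,c_jx/\sigma+O(x^2).\tag{7}$$
For probabilities $p_j$, we have $|\prod_j(1-p_j)-e^{-\sum_jp_j}|\le\sum_jp_j^2$. Taking $x=\sqrt t/n$ proves the statement for GCV.

For LOOCV, define $Z_j>0$ by $Z_j^{-2}=\sum_i(n^{3/2}U_{ij})^{-2}$, so that $\mathrm{loo}_j=n^2a_j^2/Z_j^2$. Writing $u_j=g/\|g\|$ gives
$$Z_j\,\|g\|/\sqrt n=n\Big(\sum_ig_i^{-2}\Big)^{-1/2}.$$
The right side is half-normal, because $g_i^{-2}$ is strictly stable with index $1/2$. The two factors on the left are independent. Hence $\mathbb EZ_j^2=1$, and $Z_j$ converges in law to $|N(0,1)|$.

Next, $Z_1$ and $Z_2$ are asymptotically independent. For fixed $r$, an $r\times2$ block of $\sqrt nU$ has density proportional to $\det(I_2-x^Tx/n)^{(n-r-3)/2}$ on $\{x^Tx\prec nI_2\}$ (Eaton, 1989). This converges locally uniformly to the Gaussian density. The mixed factorial moments of the point processes $\{n^{3/2}U_{i1}\}_i$ and $\{n^{3/2}U_{i2}\}_i$ therefore converge to those of two independent Poisson processes. Their intensities are bounded, so points outside $[-R,R]$ contribute $O(1/R)$ in expectation to $Z_j^{-2}$. Letting $R\to\infty$ proves the claim.

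The $Z_j$ are exchangeable and independent of the $c_j$. Truncation and Chebyshev's inequality now give
$$\frac1n\sum_jc_jZ_j=\sqrt{2/\pi}\,\vartheta_n+o_P(1).$$
Apply (7) with $x=\sqrt tZ_j/n$. The error terms total $O(\sum_jZ_j^2/n^2)=O_P(1/n)$. Bounded convergence completes the proof. ∎

### S.3 Proof of Lemma 5.1

*Step 1: reduction to GCV.* By (5), the singular values of every $(G_\lambda)_{SS}$ are within $C\log n\,\|w\|/n$ of $|m|$. The average of $\|(G_\lambda y)_S\|^2/d$ over $S$ is $Q^2$. Therefore
$$|\mathrm{cv}_d^{-1/2}-\mathrm{gcv}^{-1/2}|\le\frac{C\log n\,\|w\|}{\sqrt n\,\|wa\|}.$$
On $\mathcal R$, (4) gives $\|w\|^2\le(\alpha_n^{-2}\log n+C)\|wa\|^2$. The right side is then $O((\log n)^{-1/2})$.

*Step 2: penalties at distance at least $\eta$ from the poles.* Put $\widetilde G_\lambda=(\lambda+s_1)G_\lambda$, and consider the rational function
$$\Phi_n(\lambda)=y^T\widetilde G_\lambda^2y/n-(\operatorname{tr}\widetilde G_\lambda/n)^2\,\mathrm{err}(\lambda).$$
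Almost surely, for large $n$, it is bounded by a constant $C(\eta)$ at all complex points at distance at least $\eta$ from the poles, including infinity.

Theorem 4.1 of Patil et al. (2021) gives $\sup_{[1,2]}|\mathrm{gcv}-\mathrm{err}|\to0$ almost surely under Assumptions 1 to 3. Hence $\Phi_n\to0$ on $[1,2]$.

Fix a sample path. Every subsequence has a further subsequence along which the pole sets converge, in Hausdorff distance, to a compact subset of $[-C_0,-c_0]$. Its complement in the Riemann sphere is connected, so Vitali's theorem gives $\Phi_n\to0$ locally uniformly there. Thus $\Phi_n\to0$ uniformly at distance at least $\eta$ from the poles.

For such real $\lambda$, the ratios $|w_k/w_l|$ are bounded by a constant depending on $\eta$. So $\lambda$ is regular and $y^T\widetilde G_\lambda^2y/n\ge c(\eta)$. It follows that, uniformly,
$$\frac1{\mathrm{err}}-\frac1{\mathrm{gcv}}=\frac{\Phi_n}{\mathrm{err}\cdot y^T\widetilde G_\lambda^2y/n}\to0.$$

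*Step 3: penalties within $\eta$ of a pole.* By Assumption 4(b), at least $cn\eta^{3/2}$ weights have modulus at least $1/(2\eta)$. Then (4) and (2) give $Q^2\ge c\eta^{-1/2}$ and $\mathrm{err}\ge c\eta^{-1/2}$. Since $\eta$ is arbitrary, this and Step 2 prove the second assertion.

Suppose also that $\lambda$ is regular and $\eta$ is small. Split $\frac1n\sum_k|w_k|$ into three parts.

- The largest $\lfloor\log n\rfloor$ weights contribute at most $Q/\log n$, by regularity.
- At most $Cn\eta^{1/6}$ other weights exceed $\eta^{-1/6}$, by Assumption 4(b). By Cauchy–Schwarz and (4), they contribute at most $C\eta^{1/12}Q$.
- The rest contribute at most $\eta^{-1/6}\le C\eta^{1/12}Q$.

Both $\mathrm{gcv}^{-1/2}$ and $\mathrm{err}^{-1/2}$ are therefore at most $C\eta^{1/12}+o(1)$. Let $\eta\to0$. ∎

### S.4 Proof of Lemma 5.2

By the Jacobian of the singular value decomposition, the unordered eigenvalues have density proportional to
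$$\prod_{j<k}|s_j-s_k|\ \prod_js_j^{(p-n-1)/2}\int\exp\Big(-\frac n2\sum_js_j\,v_j^T\Sigma^{-1}v_j\Big)\,dV,$$
where $dV$ is the uniform measure on orthonormal $n$-frames in $\mathbb R^p$. Condition on $n-1$ of the eigenvalues, say $z_1,\dots,z_{n-1}\in[c_0,C_0]$. The remaining one has density
$$\psi(x)\propto\prod_k|x-z_k|\,e^{-\phi(x)},\qquad|\phi'|\le Cn\ \text{ on }[c_0/2,2C_0].$$

Write $D(x),H(x),T(x)$ for the quantities attached to this eigenvalue. Then
$$D(x)=\max_k\Big(\sum_{l\ne k}(x-z_l)^{-2}\Big)^{-1/2},$$
and differentiation shows that $D$ is 1-Lipschitz. Let $z$ be the $z_k$ nearest to $x$, and put
$$\rho=|x-z|,\qquad\ell=\min(D,1/n),\qquad b=\max(1,\ell/\rho),\qquad M=\sum_{z_k\ne z}\frac1{x-z_k}.$$
Since $H\le|M|+2/\rho+1/D+n$, we have
$$T\le4(1+nD)\,b\,(1+\ell|M|).\tag{8}$$

Let $x\in[c_0,C_0]$ and $|u|\le\ell/2$. Every $z_k\ne z$ is at distance at least $D$ from $x$. The inequality $\log(1+v)\ge v-v^2$ for $|v|\le1/2$ gives
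$$\frac{\psi(x+u)}{\psi(x)}\ge c\,\frac{|x+u-z|}{\rho}\,e^{uM}.$$
Integrate over those $u$ with the sign of $M$ and $\ell/4\le|u|\le\ell/2$. The integral of $|x+u-z|/\rho$ is at least $\ell/8$ when $\rho\ge\ell$, and is always at least $\ell^2/(64\rho)$. Thus
$$\frac1\ell\int_{|x'-x|\le\ell/2}\psi(x')\,dx'\ge c\,b\,e^{\ell|M|/4}\,\psi(x).$$
Together with (8), this gives, for $q\in\{1,3/2\}$,
$$T(x)^q\psi(x)\le C(1+nD(x))^q\,\frac{b(x)^{q-1}}{\ell(x)}\int_{|x'-x|\le\ell(x)/2}\psi(x')\,dx'.\tag{9}$$

In this integral, $D(x')/D(x)$ and $\ell(x')/\ell(x)$ lie in $[1/2,3/2]$. In particular, $|x-x'|\le\ell(x')$. By the definition of $D$, at most ten of the $z_k$ lie within $3\ell(x')$ of $x'$. Since $q-1<1$,
$$\int_{|x-x'|\le\ell(x')}\max\{1,2\ell(x')/\rho(x)\}^{q-1}dx\le C\ell(x').$$
Integrate (9) over $x\in[c_0,C_0]$ and exchange the order of integration. By exchangeability,
$$\mathbb E\,\mathbf 1_{\mathcal S}\sum_jT_j^q\le C\,\mathbb E\,\mathbf 1_{\{s_n\le2C_0\}}\sum_j(1+nD_j)^q.$$

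When $s_n\le2C_0$, we have $D_j\le C/\sqrt n$. Also, $D_j$ is at most the distance from $s_j$ to its second nearest neighbor. It is therefore bounded by a sum of two consecutive gaps, with each gap used a bounded number of times.

For $q=1$ the gaps telescope, and the right side is $O(n)$. For $q=3/2$ it is at most $n^{1+o(1)}$ by Assumption 4(a). Markov's inequality completes the proof. ∎

### S.5 Proof of Lemma 5.3

We have
$$2\sum_{k<l}(w^j_kw^j_l)^2=\sum_k(w_k^j)^2\big(\|w^j\|^2-(w_k^j)^2\big)\ge D_j^{-4}.$$
Apply (3) with $u=D_j^2/x^2$, and keep only the terms quadratic in $u$ when expanding the product. This gives
$$\mathbb P(D_jB_j\le x\mid s,V)\le e\prod_k\big(1+2\sigma^2u(w^j_k)^2\big)^{-1/2}\le Cx^2.$$
Since $\Gamma_j=T_j/(D_jB_j)$, it follows that
$$\mathbb E[\Gamma_j^{3/2}\mid s,V]\le CT_j^{3/2}.\tag{10}$$

The variable $\Gamma_j$ does not involve $a_j$. The conditional probability that some $j$ has both $|a_j|\le\alpha_n$ and $\Gamma_j>n^{2/5}$ is therefore at most $C\alpha_nn^{-3/5}\sum_jT_j^{3/2}$. By Lemma 5.2, this tends to zero in probability.

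Now let $\lambda=-s_j+\delta$ be irregular, with nearest pole $-s_j$. Then $|\delta|\,\|wa\|<\alpha_n$. So $|a_j|<\alpha_n$, and hence $\Gamma_j\le n^{2/5}$. With $x=|\delta|H_j$, we have $|w_k|\ge|w_k^j|/(1+x)$, which gives
$$\alpha_n>\frac{|\delta|B_j}{1+x}=\frac x{(1+x)\Gamma_j}.$$
Thus $x/(1+x)\le n^{-1/10}\log^2n$, and $\lambda\in W_j$. ∎

### S.6 Proof of Lemma 5.4

In $W_j$, write $G_\lambda=u_ju_j^T/\delta+G'$, where $G'=U\operatorname{diag}(w^{j,\delta})U^T$. For a pair $\{i,i'\}\subseteq S$, let $v\in\mathbb R^n$ have entries $U_{i'j}$ and $-U_{ij}$ in positions $i$ and $i'$, and zeros elsewhere. Then $v\perp u_j$.

Multiplying $(G_\lambda)_{SS}e_S=(G_\lambda y)_S$ by $v_S^T$ gives $v_S^TG'_{SS}e_S=v^TG'y$. By (5) and (6), $\|v\|^2\le C\log n/n$ and $\|G'_{SS}\|_{\mathrm{op}}\le CH_j\log n/n$. Hence
$$(v^TG'y)^2\le Cn^{-3}H_j^2\log^3n\,\|e_S\|^2.$$

Average over $S$ and over the pairs in $S$. Since $G'y\perp u_j$, Lagrange's identity shows that the left side averages to $\binom n2^{-1}\|G'y\|^2$. By (6), this is at least $B_j^2/(2n^2)$. Rearranging proves the lemma. ∎

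### S.7 Proof of Lemma 5.5

Only $U$ is random here. Put
$$z=\sqrt n\,u_j,\qquad\zeta(\delta)=\frac{\sqrt n\,U(w^{j,\delta}a)}{B_j},\qquad h_i(\delta)=\frac n{H_j}\sum_lU_{il}^2w_l^{j,\delta}.$$
Then $\mathrm{loo}(-s_j+\delta)=\sum_iP_i^2/\Delta_i^2$, where
$$P_i=a_jz_i+\delta B_j\zeta_i(\delta),\qquad\Delta_i=z_i^2+\delta H_jh_i(\delta).$$

*Step 1: uniform bounds in $\delta$.* Given $z$, a row of $U$ without its $j$th entry is uniform on a sphere of radius at most one in $\mathbb R^{n-1}$. Let $f$ be deterministic with $f_j=0$, and fix $q$. In the conditional $L^q$ norm,
$$\Big\|\sqrt n\sum_lU_{il}f_l\Big\|_q\le C_q\|f\|,\qquad\Big\|n\sum_lU_{il}^2f_l\Big\|_q\le C_q\Big(\Big|\sum_lf_l\Big|+\|f\|\Big).$$
Apply these bounds termwise to $w^{j,\delta}=\sum_{r\ge0}(-\delta)^r(w^j)^{r+1}$, using $|\delta|H_j\le n^{-1/11}$. Write $\zeta=\zeta(0)$. We find that
$$|\zeta_i|,\qquad\bar h_i=\sup_\delta|h_i(\delta)|,\qquad n^{1/11}\sup_\delta|\zeta_i(\delta)-\zeta_i|$$
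have bounded conditional moments of every fixed order. In particular, with probability $1-O(n^{-2})$,
$$\max_i\sup_\delta|\zeta_i(\delta)-\zeta_i|\le n^{-1/22}.\tag{11}$$

*Step 2: the smallest coordinates of $z$.* Fix a power of two $k\in[k_0,n/2]$, and put $\theta=k/n$. Let $S$ index the $k$ smallest $|z_i|$, and let $\bar z=\max_S|z_i|/\theta$. Let $\omega$ be the smallest singular value of the $k\times2$ matrix $k^{-1/2}[z_S/\theta,\ \zeta_S]$. We claim that, if $k_0$ is large enough,
$$\mathbb E\bar z^{100}+\mathbb E\omega^{-100}\le C.\tag{12}$$

The pair $(z,\zeta)/\sqrt n$ is a uniform orthonormal pair. So we may write $z=\sqrt n\,g/\|g\|$ and $\zeta=\sqrt n\,\Pi g'/\|\Pi g'\|$. Here $g,g'$ are independent standard Gaussian vectors and $\Pi$ projects onto $g^\perp$.

Let $|g|_{(k)}$ be the $k$th smallest of the $|g_i|$. The half-normal quantile function lies between $cu$ and $C\log\frac1{1-u}$. The moment formulas for uniform and exponential order statistics then show that $n|g|_{(k)}/k$ has bounded moments of orders $\pm q$, uniformly for $2q\le k\le n/2$. The factors $\sqrt n/\|g\|$ and $\sqrt n/\|\Pi g'\|$ have bounded moments of every fixed order, positive or negative. This handles $\bar z$.

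The product of the two singular values is
$$\frac{\|z_S\|}{\theta\sqrt k}\cdot\frac{\operatorname{dist}(\zeta_S,\mathbb Rz_S)}{\sqrt k}\ \ge\ \frac{|z|_{(k/2)}}{\sqrt2\,\theta}\cdot\frac{\sqrt n}{\|\Pi g'\|}\cdot\frac{\operatorname{dist}(g'_S,\mathbb Rg_S)}{\sqrt k}.$$
The last distance has the $\chi_{k-1}$ law. The larger singular value is at most $(\bar z^2+\|\zeta_S\|^2/k)^{1/2}$. This has bounded moments by Step 1, since $S$ is a function of $z$. Hölder's inequality proves (12).

By (12) and a union bound, $\omega\ge2n^{-1/22}$ for all $k$, with probability $1-O(n^{-2})$.

*Step 3: the lower bound.* Work on this event and on (11). Take $k=k(\delta)$ and $A^2=\theta^2a_j^2+\delta^2B_j^2$. Then
$$\|P_S\|\ge\sqrt k\,A(\omega-n^{-1/22})\ge\sqrt k\,A\omega/2.$$
For $i\in S$ we have $|P_i|\le A(\bar z+|\zeta_i|+1)$ and $|\Delta_i|\le\theta^2(\bar z^2+\bar h_i)$. By Cauchy–Schwarz,
$$\mathrm{loo}(-s_j+\delta)\ge\frac{\|P_S\|^4}{\sum_{i\in S}P_i^2\Delta_i^2}\ge\frac{kA^2}{\theta^4Y_{j,k}},$$
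where
$$Y_{j,k}=\frac{16}{\omega^4}\cdot\frac1k\sum_{i\in S}(\bar z+|\zeta_i|+1)^2(\bar z^2+\bar h_i)^2.$$
This is (1). The variable $Y_{j,k}$ does not depend on $\delta$. Step 1, (12) and Hölder's inequality give $\mathbb EY_{j,k}^2\le C$.

Finally, if $k>k_0$, minimality of $k$ gives $|\delta|H_j>\theta^2/4$. This proves the last assertion. ∎

### S.8 Proof of Lemma 5.6

Pass to a subsequence along which two measures converge: the spectral distribution of $\Sigma$, to $F$, and the spectral measure of $\Sigma$ at the vector $\beta_0$, to $\nu$. Put
$$f(\kappa)=\kappa-\gamma\int\frac{\kappa r}{r+\kappa}\,dF(r).$$
We use two known facts.

(i) For $\operatorname{Im}z>0$, the equation $f(\kappa)=z$ has a unique solution with $\operatorname{Im}\kappa>0$. Almost surely, $\operatorname{tr}G_z/n\to1/\kappa$ and $(X\beta_0)^TG_zX\beta_0/n\to\int r(r+\kappa)^{-1}d\nu$ (Rubio and Mestre, 2011).

(ii) If $k>0$ and $f'(k)>0$, then $-f(k)$ is outside the support of the limiting spectral law of $K$ (Silverstein and Choi, 1995). Since $\gamma>1$, $s_1$ converges almost surely to the left endpoint of that support (Bai and Silverstein, 1999, Theorem 1.2).

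Extend GCV to complex $z$ by $\mathrm{gcv}(z)=n\|G_zy\|^2/|\operatorname{tr}G_z|^2$. Its reciprocal is Lipschitz, uniformly in $n$, on bounded sets that stay away from the poles.

By (i) and concentration of the Gaussian noise,
$$y^TG_zy/n\to\sigma^2/\kappa+\int r(r+\kappa)^{-1}d\nu.$$
Take imaginary parts here and in $f(\kappa)=z$. This gives
$$\mathrm{gcv}(z)\to R(\kappa):=\frac{\sigma^2+|\kappa|^2\int r\,|r+\kappa|^{-2}d\nu}{1-\gamma\int r^2|r+\kappa|^{-2}dF},$$
with a positive denominator. By equicontinuity, this holds almost surely for all $z$ in the upper half-plane at once.

Let $k=|\kappa|$. Since $|r+\kappa|\le r+k$, we have $R(k)\le R(\kappa)$ and $f'>0$ on $[k,\infty)$. By (ii), $f(k)$ eventually lies a fixed distance to the right of $-s_1$. Apply the last display at $z=f(k+i\xi)$ and let $\xi\downarrow0$. We obtain $\mathrm{gcv}(f(k))\to R(k)$. Step 2 of S.3 then gives $\mathrm{err}(f(k))\to R(k)$. Hence
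$$\limsup_n\ \inf_{I_1}\mathrm{err}\le\lim_n\mathrm{gcv}(z)\qquad\text{whenever }\operatorname{Im}z>0.\tag{13}$$

By Step 3 of S.3, it suffices to compare $\inf_{I_1}\mathrm{err}$ with $\mathrm{err}(\lambda_n)$ for sequences $\lambda_n$ at distance at least a fixed $\eta$ from the poles. Pass to a subsequence once more.

- If $|\lambda_n|\to\infty$, then $\widehat\beta_{\lambda_n}\to0$. The zero estimator is also approached within $I_1$.
- If $\lambda_n\to\lambda\in\mathbb R$, then $1/\mathrm{err}(\lambda_n)\le1/\mathrm{gcv}(\lambda+i\xi)+O(\xi)+o(1)$. Apply (13) and let $\xi\downarrow0$. ∎

### S.9 Proofs of Theorems 4.2 and 4.3

Let $t_1=\sigma^2+r_{\max}\tau+1$, and let $I$ be $\Lambda$ or $I_N$. As $\lambda\to\infty$, every criterion tends to $\|y\|^2/n$, and $\mathrm{err}$ tends to $\sigma^2+\beta_0^T\Sigma\beta_0$. Thus $\inf_I\mathrm{err}\le t_1$, and $\mathrm{cv}(\widehat\lambda_I^{\mathrm{cv}})\le t_1$ with high probability. Lemmas 5.1 and 5.6 give
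$$\inf_{\mathcal R\cap I}\mathrm{cv}=\mathrm{err}^\star+o_P(1),\qquad\big(\mathrm{err}(\widehat\lambda_I^{\mathrm{cv}})-\mathrm{err}^\star\big)\mathbf 1\{\widehat\lambda_I^{\mathrm{cv}}\in\mathcal R\}=o_P(1).\tag{14}$$

Fix a small $\xi>0$, and let $J=\{j:|a_j|\le n^{\xi-1}\}$. With high probability,
$$\min_j|a_j|\ge n^{-1-\xi},\qquad\max_{j\in J}\Gamma_j\le n^\xi,\qquad\max_{j\in J}\max_kY_{j,k}\le n^\xi.\tag{15}$$
Indeed, by (10) and Lemma 5.5, the three conditional failure probabilities are at most $Cn^{-\xi}$, $Cn^{-1-\xi/2}\sum_jT_j^{3/2}$ and $Cn^{-\xi}\log n$. On (15), $B_j=H_j/\Gamma_j\ge n^{1-\xi}$ for every $j\in J$.

**Theorem 4.2(c).** By Lemmas 5.3 and 5.4, with high probability $\mathrm{cv}_d\ge cn^{1/5}/\log^3n>t_1$ at every irregular penalty. The selected penalty is therefore regular, and (14) applies.

**Theorem 4.2(a).** Theorem 4.1 gives $\inf_\Lambda\mathrm{gcv}=O_P(1/n)$. By (14) and Lemma 5.3, with high probability $\widehat\lambda^{\mathrm{gcv}}=-s_j+\delta$ lies in a window $W_j$. By (6),
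$$\frac{n(a_j^2+\delta^2B_j^2/4)}{(1+2|\delta|H_j)^2}\le\mathrm{gcv}(\widehat\lambda^{\mathrm{gcv}})\le(1+n^{-3})\,n\min_la_l^2.$$
This shows that $j\in J$ with high probability, and that $\delta^2B_j^2\le Ca_j^2(|\delta|H_j+n^{-3})$. Therefore
$$|\delta/a_j|\le C(|a_j|\Gamma_j+n^{-3/2})/B_j\le Cn^{3\xi-2}.$$
By (2), $\mathrm{err}(\widehat\lambda^{\mathrm{gcv}})\ge cn^{3-6\xi}$. Take $\xi<\epsilon/6$.

**Theorem 4.2(b): the dichotomy.** Call $j$ *deceptive* if $\mathrm{loo}\le t_1$ somewhere in $W_j$. Apply Markov's inequality to (1), with exponent $3/4$ for $k=k_0$ and exponent $3/2$ for larger $k$. With $x=n|a_j|$, and summing over powers of two,
$$\begin{aligned}\mathbb P(j\text{ deceptive}\mid s,V,a)&\le Cx^{-3/2}+C\sum_k\min\Big(\frac k{x^2},\frac{\Gamma_j^2}k\Big)^{3/2}+\frac C{n^2}\\&\le C\Big(\frac{1+\Gamma_j}{n|a_j|}\Big)^{3/2}+\frac C{n^2}.\end{aligned}\tag{16}$$
Integrate over $|a_j|>n^{\xi-1}$ and use (10). Given $(s,V)$, the probability that some $j\notin J$ is deceptive is at most $Cn^{-1-\xi/2}\sum_jT_j^{3/2}+C/n$. So with high probability every deceptive index lies in $J$.

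If $\widehat\lambda^{\mathrm{loo}}$ is regular, it is asymptotically optimal by (14). Otherwise, outside an event of vanishing probability, it equals $-s_j+\delta\in W_j$ for a deceptive $j\in J$. Lemma 5.5 and (15) then give in turn
$$k(\delta)\le Cn^{3\xi},\qquad n^4\delta^2B_j^2\le Cn^{10\xi},\qquad\delta^2\le Cn^{12\xi-6}.$$
By (2), $\mathrm{err}(\widehat\lambda^{\mathrm{loo}})\ge cn^{3-14\xi}$. Taking $\xi<\epsilon/14$ proves the dichotomy and shows that
$$\pi_n=\mathbb P(\widehat\lambda^{\mathrm{loo}}\notin\mathcal R)+o(1).$$

**Theorem 4.2(b): success has positive probability.** By Lemma 5.2, there is a constant $C_1$ such that, with probability at least $1/2$,
$$\sum_jT_j\le C_1n\qquad\text{and}\qquad\max_jT_j\le n^{3/4}.$$
Condition on such a pair $(s,V)$. For a constant $L$, let
$$E_L=\{|a_j|>LT_j/n\text{ for all }j\}.$$
By independence,
$$\mathbb P(E_L\mid s,V)\ge\prod_j(1-CLT_j/n)\ge e^{-2CC_1L}.$$

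Given $E_L$, the $a_j$ remain independent. For large $n$ their densities are bounded by a constant that does not depend on $L$. The conditioning makes each $|a_k|$ stochastically larger. Since $\Gamma_j$ is nonincreasing in each $|a_k|$, (10) still holds. By (16),
$$\mathbb P(\text{some }j\text{ deceptive}\mid E_L,s,V)\le C\sum_j\int_{LT_j/n}^\infty\Big(\frac{T_j}{nu}\Big)^{3/2}du+\frac Cn\le\frac{2CC_1}{\sqrt L}+\frac Cn.$$
Choose $L$ so that this is at most $1/2$. Then no index is deceptive with probability at least $\frac14e^{-2CC_1L}$. On that event, Lemma 5.3 shows that $\widehat\lambda^{\mathrm{loo}}$ is regular, apart from an exception of probability $o(1)$. Hence $\limsup\pi_n\le1-c$.

**Theorem 4.2(b): failure has positive probability.** We have $\inf_\Lambda\mathrm{loo}\le\min_j\mathrm{loo}_j$. Fix $t<\sigma^2$. By (14), the event $\min_j\mathrm{loo}_j\le t$ forces an irregular choice, up to probability $o(1)$. Apply Theorem 4.1 with $\vartheta_n\ge e^{-\mathrm{snr}/2}-o_P(1)$, and let $t\uparrow\sigma^2$. This gives the first lower bound.

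If $\Sigma=I$, pass to a subsequence along which $\|\beta_0\|^2/\sigma^2\to\rho$. The frame $V$ is now uniform and independent of $s$, and $\frac1n\sum_js_j\to\gamma$. The law of large numbers and Jensen's inequality give
$$\vartheta_n=\frac1n\sum_j(1+\rho s_j/\gamma)^{-1/2}+o_P(1)\ge(1+\rho)^{-1/2}-o_P(1).$$
Every $\widehat\beta_\lambda$ lies in the range of $V$, so
$$\mathrm{err}^\star\ge\sigma^2+\|(I-VV^T)\beta_0\|^2\ge\sigma^2(1-1/\gamma)(1+\rho)-o_P(1).$$
Repeating the argument with $t\uparrow\sigma^2(1-1/\gamma)(1+\rho)$ gives the second lower bound.

**Theorem 4.3.** The nearest pole to a point of $I_N$ has index at most $N$. By Lemma 5.3, $I_N$ contains an irregular point with probability at most $CN\alpha_n+o(1)$. With (14), this proves (a).

An irregular LOOCV choice requires, up to probability $o(1)$, a deceptive index $j\le N$ that lies in $J$. This has probability at most $CNn^{\xi-1}$. Taking $\xi<\epsilon$ proves (b).

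If $\beta_0=0$ and $N/\sqrt n\to\infty$, then $\min_{j\le N}na_j^2\to0$ in probability. So GCV selects an irregular penalty with high probability. If $N=n$, every pole is a limit point of $I_N$, and the failure argument for LOOCV applies unchanged. In both cases, Lemma 5.1 shows that the error diverges when the choice is irregular. ∎
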